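# THE SMALLEST GENERIC SETS WITH NONTRIVIAL SEPARATELY CONVEX HULL, AND A FACTORIAL LOWER BOUND FOR WORST-CASE TESTING WITH TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a design specification is convex in each of its $n$ parameters separately, an untuned design can be verified at the $2^n$ vertices of its tolerance box. We determine what replaces this number when $t\ge 1$ parameters are tuned and each test decides whether one outcome can be tuned into specification. Let
$$N_t=\big\lceil (2-\sqrt e)\,2^t\,t!\big\rceil+1=2,\ 4,\ 18,\ 136,\ 1350,\ \dots$$
Whatever the positive tuning ranges, fewer than $2^{n-t}N_t$ tests certify only a set of outcomes of measure zero. If the ranges are small enough relative to the tolerances, exactly $2^{n-t}N_t$ tests certify the whole box except for a boundary layer proportional to the ranges. In general, neither the restriction on the ranges nor the boundary layer can be omitted.

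Both bounds follow from a geometric theorem. Among finite subsets of $\mathbb R^n$ in which no two points share a coordinate, the smallest with a nontrivial functional separately convex hull has exactly $N_n$ points.

## 1. Introduction

In worst-case design, every outcome of a manufacturing process must meet the specifications, possibly after some components have been trimmed. There are infinitely many outcomes, so one looks for a finite set of them which can stand for the rest. Without tuning, Bandler [2] showed that the vertices of the tolerance box form such a set under *one dimensional convexity*, that is, convexity along lines parallel to the coordinate axes.

Tuning was added to the model by Bandler, Liu and Tromp [3]. Polak and Sangiovanni-Vincentelli [1] wrote the resulting constraint as $\max_{\omega\in\Omega}\min_{\tau\in T}\zeta(x,\omega,\tau)\le0$. In Section 5 of [1], they assert that $\Omega$ can still be replaced by its vertices if $\zeta(x,\cdot,\cdot)$ is convex or one dimensional convex.

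The convex case is correct, and related vertex theorems under joint convexity hypotheses appear in [4,5]. However, convexity in each scalar variable is not enough. Rockafellar's function $\tau(x-\omega)$, used for another purpose in [1, Example 3.1], has its worst case at the center of $\Omega$ when $x=0$. This leaves open whether some other finite set can replace the vertices, at least approximately, and how large it must be.

Even a very small amount of tuning can move the test points so that no two share a tuned coordinate. The question therefore leads to the separately convex hulls of *generic* sets, in which no two points share any coordinate. These hulls have been studied because of their connection with rank-one convexity [6,10].

In the plane, four generic points can have a hull larger than themselves [6,7]. Matoušek and Plecháč [8] gave an algorithm for the hull of a finite set, and a generic 20-point example in $\mathbb R^3$. Matoušek [9] reports a reduction to 18 points by Letocha and treats the existence of examples in every dimension. (We quote these examples from memory; no proof below depends on them.) Algorithms for other sets of directions are given in [11,12]. We know of no earlier determination of the minimum size in general dimension, or of its order of growth.

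In Section 2, we formulate the testing problem. In Section 3, we show that the minimum size of a generic set with nontrivial hull satisfies $N_n=2n(N_{n-1}-1)$. In particular, 18 is optimal in $\mathbb R^3$.

In Section 4, we deduce that $2^{n-t}N_t$ tests are necessary to certify any box of outcomes. For small tuning ranges, they are sufficient to certify nearly the whole tolerance box. With ten parameters, all tuned, the 1024 vertices must thus give way to 1,305,313,540 tests.

In Section 5, we show why the sufficiency statement needs restrictions.

## 2. Formulation of the Testing Problem

A function $g:\mathbb R^n\to\mathbb R$ is *one dimensional convex*, or *separately convex*, if it is convex on every line parallel to a coordinate axis. We call these *axis lines*. Such a function is continuous, and its maximum over a box is attained at a vertex. Boxes are compact and have sides parallel to the axes.

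A parameter vector $\phi$ is acceptable if $g(\phi)\le 0$. This covers several specifications as well, because a finite maximum of separately convex functions is separately convex.

We fix a design, place its nominal point at the origin, and use absolute tolerances. Write $B(r)=\prod_i[-r_i,r_i]$. The outcomes form the box $B(\varepsilon)$, where all $\varepsilon_i>0$. The tunings form the box $B(\xi)$, where
$$\xi_1,\dots,\xi_t>0,\qquad \xi_{t+1}=\dots=\xi_n=0,\qquad 1\le t\le n .$$
One-way tuning reduces to this case by a translation. Let
$$\chi(\phi)=\min_{\tau\in B(\xi)}g(\phi+\tau).\tag{2.1}$$
An outcome $\phi$ is *tunable* if $\chi(\phi)\le0$. The constraint of [1] requires every outcome to be tunable. The *yield* is the fraction, by volume, of $B(\varepsilon)$ which is tunable.

**Definition 2.1.** A *test set* is a nonempty finite set $W\subset B(\varepsilon)$. It *certifies* an outcome $\phi$ if, for every separately convex $g$,
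$$\max_{w\in W}\chi(w)\le 0\quad\Longrightarrow\quad\chi(\phi)\le0 .$$
It certifies a set of outcomes if it certifies each of them. ∎

In these terms, the assertion in [1, Section 5] is that the vertices certify $B(\varepsilon)$. All our counterexamples will be $C^\infty$, so they satisfy the differentiability assumption of [1].

## 3. Separately Convex Hulls of Generic Sets

**Definition 3.1.** The (functional) *separately convex hull* of a nonempty finite set $A\subset\mathbb R^n$ is
$$H(A)=\{x\mid g(x)\le \max_A g\ \text{ for every separately convex } g\}.$$
It is *nontrivial* if $H(A)\ne A$. The set $A$ is *generic* if any two of its points differ in every coordinate. ∎

**Definition 3.2.** A *frame over $A$* is a nonempty finite set $C$, disjoint from $A$, such that each point of $C$ lies strictly between two points of $C\cup A$ on an axis line. ∎

The next lemma restates the principle behind the algorithm of [8]. For completeness, it is proved in Appendix 1.

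**Lemma 3.1.** A point $x\notin A$ belongs to $H(A)$ if and only if it belongs to a frame over $A$. ∎

**Corollary 3.1.** Suppose that $\Phi:\mathbb R^n\to\mathbb R^n$ permutes the coordinates and applies a homeomorphism of $\mathbb R$ to each. Then $H(\Phi(A))=\Phi(H(A))$.

*Proof.* Both $\Phi$ and $\Phi^{-1}$ take frames to frames. ∎

Fix a convex nondecreasing $C^\infty$ function $\theta:\mathbb R\to[0,\infty)$ whose zero set is $(-\infty,0]$.

**Lemma 3.2.** Let $Q$ be a compact set disjoint from $H(A)$. There is a separately convex $C^\infty$ function $G\ge0$ which vanishes on a neighborhood of $A$ and satisfies $G>1$ on $Q$.

*Proof.* Let $x\in Q$. After adding a constant, Definition 3.1 gives a separately convex function which is negative on $A$ and positive at $x$. Convolution with a nonnegative mollifier of small support preserves these properties. Composition with $\theta$ then gives a nonnegative, smooth, separately convex function which vanishes near $A$ and is positive near $x$. By compactness, a large multiple of a finite sum of such functions serves as $G$. ∎

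**Example 3.1.** The points
$$(-6,3),\quad(1,4),\quad(5,-2),\quad(-3,-7)\tag{3.1}$$
are an instance of the four-point configuration of [6,7]. The corners of the rectangle $[-3,1]\times[-2,3]$ form a frame over them:

- $(-3,3)$ lies between $(-6,3)$ and $(1,3)$;
- $(1,3)$ lies between $(1,4)$ and $(1,-2)$;
- $(1,-2)$ lies between $(5,-2)$ and $(-3,-2)$;
- $(-3,-2)$ lies between $(-3,-7)$ and $(-3,3)$.

Hence the hull of (3.1) contains the rectangle. ∎

Define
$$N_1=2,\qquad N_n=2n\,(N_{n-1}-1).\tag{3.2}$$
By induction,
$$\frac{N_n-1}{2^n n!}=1-\sum_{k=1}^n\frac1{2^kk!}=2-\sqrt e+\sum_{k>n}\frac1{2^kk!}.$$
The last sum, multiplied by $2^nn!$, lies in $(0,1)$. Therefore
$$N_n=\big\lceil(2-\sqrt e)\,2^nn!\big\rceil+1 .\tag{3.3}$$

**Theorem 3.1.** Let $n\ge1$.

(a) If $A\subset\mathbb R^n$ is generic and $|A|<N_n$, then $H(A)=A$.

(b) There is a generic $A\subset\mathbb R^n$ with $|A|=N_n$ whose hull has nonempty interior.

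*Proof of (a).* By Lemma 3.1, it suffices to show that a generic set $A$ which has a frame satisfies $|A|\ge N_n$. We use induction on $n$. For $n=1$, there must be a point of $A$ on each side of the frame.

Let $n\ge2$. Let $C$ be a frame over $A$ of least cardinality, and let $\prod_i[l_i,u_i]$ be the smallest box containing $C$. Set
$$A_i^+=\{a\in A\mid a_i>u_i,\ \ l_k\le a_k\le u_k\ \text{ for all }k\ne i\}.$$
Define $A_i^-$ in the same way, with $a_i<l_i$. These $2n$ sets are pairwise disjoint. By (3.2), it is enough to show that each has at least $N_{n-1}-1$ points. By symmetry we consider only $A_n^+$.

Call the $n$-th direction vertical, and let $\pi$ delete the $n$-th coordinate. Call $c\in C$ a *top point* if $c_n=u_n$. Let
$$F=\{\pi(c)\mid c\text{ a top point}\},\qquad P=\pi(A_n^+),\qquad P_0=\{\pi(a)\mid a\in A,\ a_n=u_n\}.$$
Since $A$ is generic, $P\cup P_0$ is generic in $\mathbb R^{n-1}$ and $|P_0|\le 1$. Also, $F\ne\emptyset$ and $F\cap P_0=\emptyset$.

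*Case 1: $F\not\subset P$.* Let $c$ be a top point with $\pi(c)\notin P$. It cannot lie between two points of $C\cup A$ on a vertical line, since the upper one would belong to $A_n^+$. Hence $\pi(c)$ lies strictly between two points of $F\cup P_0$ on an axis line of $\mathbb R^{n-1}$. Thus $F\setminus P$ is a frame over $P\cup P_0$. The induction hypothesis gives $|A_n^+|+1\ge N_{n-1}$.

*Case 2: $F\subset P$.* If $n=2$, then $|A_2^+|\ge1=N_1-1$, as required. We show that this case is impossible for $n\ge3$.

Distinct points of $P\cup P_0$ differ in $n-1\ge 2$ coordinates, so no two lie on an axis line. A top point must therefore lie between two points of $C\cup A$ on a vertical line. The upper one is in $A$, so by genericity the lower one is in $C$. Hence the set $C^-$ of points of $C$ other than top points is nonempty.

Suppose that a point of $C^-$ lies on an axis segment which ends at a top point. The segment is vertical, and since $F\subset P$, it can be prolonged to end at a point of $A_n^+$. Thus $C^-$ is a frame over $A$, contradicting the choice of $C$. ∎

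For (b), we put lower dimensional configurations on the end faces of a cross made of boxes and pull their points outward. As we recall, this is also the idea of the examples in [8,9]. To reach the bound in (a), each of the $2n$ faces must in addition borrow one point from a neighboring face. The following property makes this possible at every stage.

**Definition 3.3.** A generic set $A\subset\mathbb R^d$ is *anchored* if there are a box $K=\prod_k K_k\subset H(A)$ with nonempty interior, a point $a^*\in A$ and an index $\ell$ such that:

(i) $a^*$ has the largest $\ell$-th coordinate in $A$;

(ii) $a_k^*\in\operatorname{int}K_k$ for all $k\ne \ell$. ∎

**Proposition 3.1.** There is an anchored set of 18 points in $\mathbb R^3$.

*Proof.* Let $S(x,y,z)=(y,z,x)$. Let $A$ consist of the images of
$$(-6,3,7),\qquad(1,4,8),\qquad(5,-2,9)\tag{3.4}$$
under the six maps $\pm I,\pm S,\pm S^2$. Each coordinate takes each of the values $\pm1,\dots,\pm9$ once, so $A$ is generic.

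Let $D$ be the union of the six boxes $\pm R,\pm SR,\pm S^2R$, where
$$\begin{aligned}R&=[-3,1]\times[-2,3]\times[0,6],\\ SR&=[-2,3]\times[0,6]\times[-3,1],\\ S^2R&=[0,6]\times[-3,1]\times[-2,3].\end{aligned}$$
The *base* of $R$ is its face $z=0$, and the bases of the other boxes are the images of this face. We claim that $D\subset H(A)$. Suppose to the contrary that $m=\max_Dg>\max_Ag$ for some separately convex $g$.

The projections of (3.4) onto the plane $z=0$ lie in $-S^2R$, $SR$ and $S^2R$, respectively. Convexity on vertical lines therefore gives $g<m$ at $(-6,3,6)$, $(1,4,6)$ and $(5,-2,6)$. Also, $g<m$ at
$$(-3,-7,6)=-S(-6,3,7)\in A.$$
By Example 3.1, $g<m$ on the face $z=6$ of $R$. Consequently $g<m$ at all points of $R$ outside its base. By symmetry, the same holds for all six boxes.

The corners $(-3,3,0)$, $(1,3,0)$, $(1,-2,0)$, $(-3,-2,0)$ of the base of $R$ lie in $-S^2R$, $SR$, $S^2R$, $-SR$, respectively, and outside the bases of those boxes. So $g<m$ at every vertex of $R$, and by symmetry at every vertex of the six boxes. This contradicts the definition of $m$.

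Finally, Definition 3.3 holds with $K=S^2R$, $a^*=(5,-2,9)$ and $\ell=3$. ∎

The next result is proved in Appendix 2.

**Proposition 3.2.** Let $n\ge4$. If $\mathbb R^{n-1}$ contains an anchored set of $M$ points, then $\mathbb R^n$ contains an anchored set of $2n(M-1)$ points. ∎

*Proof of Theorem 3.1(b).* For $n=1$, take any two points. For $n=2$, use Example 3.1. For $n\ge3$, use Propositions 3.1 and 3.2 with (3.2). ∎

The theorem also tells us how many generic samples of a function are needed before separate convexity can be refuted.

**Corollary 3.2.** Arbitrary real values on a generic set of at most $N_n$ points of $\mathbb R^n$ can be interpolated by a separately convex $C^\infty$ function. This is false for some generic set of $N_n+1$ points.

*Proof.* Let $2\le|A|\le N_n$, the case of one point being trivial. By Theorem 3.1(a) and Lemma 3.2, for each $a\in A$ there is a smooth separately convex $G_a$ which vanishes on $A\setminus\{a\}$ and equals 1 at $a$. If the given values are $v_a$ and their minimum is $v$, take $v+\sum_a(v_a-v)G_a$.

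For the second claim, take the set of Theorem 3.1(b) and add a point of its hull in generic position. Prescribe the value 1 at the new point and 0 at the others. ∎

## 4. The Number of Tests

For $y\in\mathbb R^n$, let $y'=(y_1,\dots,y_t)$ be its tuned part. Call an outcome $\phi$ *new* to a test set $W$ if, for every $w\in W$,
$$\phi'\ne w'\quad\text{and}\quad \phi_i\ne w_i\ \text{ for all } i>t .$$
Almost every outcome is new. If $t=n$, every outcome outside $W$ is new.

**Theorem 4.1.** Let $|W|<2^{n-t}N_t$, and let $\xi_1,\dots,\xi_t>0$ be arbitrary.

(a) For each outcome $\phi$ new to $W$, there is a separately convex $C^\infty$ function $g$ for which all tests are tunable and $\phi$ is not. Thus $W$ certifies only a set of measure zero.

(b) For each $\eta>0$, there is a separately convex $C^\infty$ function $g$ for which all tests are tunable and the yield is at most
$$|W|\prod_{i\le t}\frac{\xi_i}{\varepsilon_i}+\eta .\tag{4.1}$$

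To prove this theorem, we extend Theorem 3.1(a) to sets which are generic only in the tuned coordinates.

**Lemma 4.1.** Suppose that $|A|<2^{n-t}N_t$ and that any two points of $A$ differ in each of the first $t$ coordinates. Then $H(A)$ is contained in
$$Z(A)=\bigcup_{a\in A}\{y\mid y'=a'\ \text{ or }\ y_i=a_i\text{ for some }i>t\}.$$

*Proof.* For $t=n$, this is Theorem 3.1(a). Let $t<n$ and $y\notin Z(A)$. Divide $A$ into $2^{n-t}$ classes according to the signs of $a_i-y_i$, $i>t$. Some class $A_0$, with signs $\sigma_i$, has fewer than $N_t$ points.

By Theorem 3.1(a) and Lemma 3.2, there is a separately convex $G\ge0$ on $\mathbb R^t$ with $G(y')>0$ and $G(a')=0$ for all $a\in A_0$. If $A_0$ is empty, take $G=1$. Let $\delta=\min\{|a_i-y_i|: a\in A,\ i>t\}$, and set
$$g(z)=G(z')\prod_{i>t}\theta\big(\sigma_i(z_i-y_i)+\delta\big).$$
The factors are nonnegative, are separately convex, and depend on disjoint sets of variables. Hence $g$ is separately convex. It vanishes on $A$ and is positive at $y$, so $y\notin H(A)$. ∎

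*Proof of Theorem 4.1.* Choose points $a(w)\in w+B(\xi)$, $w\in W$, one after another, so that any two differ in each tuned coordinate. Let $A$ be the set of these points. For any compact $Q$ disjoint from $Z(A)$, Lemmas 4.1 and 3.2 give a smooth separately convex function $g=G-1$ such that
$$g\ge-1,\qquad g=-1\text{ near }A,\qquad g>0\text{ on }Q .\tag{4.2}$$
For this function, $\chi(w)=-1$ at every test.

(a) Since $w'\ne\phi'$, the set $(w'+B(\xi'))\setminus(\phi'+B(\xi'))$ has nonempty interior in $\mathbb R^t$. We can therefore choose each $a(w)'$ in this set. Then $Q=\phi+B(\xi)$ is disjoint from $Z(A)$, and (4.2) gives $\chi(\phi)>0$.

(b) Let $E$ be the set of outcomes $\phi$ for which $\phi+B(\xi)$ meets $Z(A)$. Apart from finitely many hyperplanes, $E$ is covered by the $|W|$ sets $\{\phi\mid\phi'\in a'+B(\xi')\}$, $a\in A$. Its relative volume is thus at most $|W|\prod_{i\le t}\xi_i/\varepsilon_i$.

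Choose a compact subset $L$ of $B(\varepsilon)\setminus E$ which omits from that set a relative volume of at most $\eta$. Apply (4.2) with $Q=L+B(\xi)$. No outcome in $L$ is tunable, and (4.1) follows. ∎

**Remark 4.1.** Choosing the tests adaptively does not help. Suppose that a deterministic procedure receives, after each test $w$, the value $\chi(w)$, one optimally tuned point, and all derivatives of $g$ at that point. Run it on $g\equiv-1$, returning the points $a(w)$ as in the proof.

If it stops after fewer than $2^{n-t}N_t$ tests, then by (4.2) every answer is also correct for the function in (b). It has therefore not distinguished full yield from a yield bounded by (4.1). ∎

One test beyond the range of Theorem 4.1 changes the conclusion completely, provided that the tuning ranges are small.

**Theorem 4.2.** Suppose that $3N_t\xi_i<\varepsilon_i$ for $i\le t$. There is a test set $W$, depending only on $\varepsilon$ and $\xi$, which has $2^{n-t}N_t$ points and certifies $B(\varepsilon-3N_t\xi)$.

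*Proof.* Let $A\subset\mathbb R^t$ be given by Theorem 3.1(b). Choose a box $K\subset H(A)$ with nonempty interior such that $a_i\notin K_i$ for all $a\in A$ and $i\le t$.

Let $\sigma_i(a)=+1$ or $-1$ according as $a_i$ lies above or below $K_i$. Let $\rho_i(a)\in\{1,\dots,N_t\}$ be the rank of $a_i$ among the $i$-th coordinates on that side, counted outward from $K_i$. Set
$$s_i=\varepsilon_i-3N_t\xi_i>0,\qquad w_i(a)=\sigma_i(a)\big(s_i+3\rho_i(a)\xi_i\big),\qquad i\le t .$$
Let $W$ consist of the points $(w(a),v)$, where $a\in A$ and $v$ is a vertex of $\prod_{i>t}[-\varepsilon_i,\varepsilon_i]$. Then $W\subset B(\varepsilon)$ and $|W|=2^{n-t}N_t$.

Suppose that all tests are tunable, and fix $v$. There are points $b(a)\in\mathbb R^t$ with $g(b(a),v)\le0$ and $|b_i(a)-w_i(a)|\le\xi_i$. Because of the spacing $3\xi_i$, the numbers $b_i(a)$ and $\pm s_i$ are in the same strict order as the numbers $a_i$ and the endpoints of $K_i$.

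Hence a coordinatewise increasing homeomorphism takes each $a$ to $b(a)$ and $K$ onto $B(s)$. By Corollary 3.1, $g(\cdot,v)\le0$ on $B(s)$. Since this holds for every $v$, separate convexity in the untuned coordinates gives $g\le0$ on $B(\varepsilon-3N_t\xi)$. Finally, $\chi\le g$. ∎

**Corollary 4.1.** Let $0<\lambda<1$, and suppose that $0<\xi_i\le(1-\lambda)\varepsilon_i/(3N_t)$ for $i\le t$. The smallest test set which certifies $B(\lambda\varepsilon)$ has exactly $2^{n-t}N_t$ points. ∎

**Remark 4.2.** We have counted evaluations of $\chi$, since these are the constraints obtained when $\Omega$ is replaced by a discrete set, as in [1]. The lower bound does not concern evaluations of $g$ at points of the designer's choice. Indeed, the outcomes certified in Theorem 4.2 are acceptable without tuning. We make no claim that the margin $3N_t\xi$ is optimal. ∎

## 5. Exact Reduction to a Finite Set

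Theorem 4.2 restricts the tuning ranges and gives up a boundary layer. The next two results show that, in general, neither feature can be omitted, however many tests are used.

**Proposition 5.1.** If $n\ge2$ and $\xi_1>\varepsilon_1$, then every test set certifies only a set of measure zero.

*Proof.* Let $\phi$ satisfy $\eta=\min_{w\in W}|w_2-\phi_2|>0$. Put $\delta=\xi_1-\varepsilon_1$ and $c^\pm=\phi_2\pm(\xi_2+\eta)$. The function
$$g(y)=\theta(\delta-y_1)\,\theta(y_2-c^-)+\theta(\delta+y_1)\,\theta(c^+-y_2)$$
is smooth and separately convex. It is positive wherever $c^-<y_2<c^+$, so $\phi$ is not tunable.

A test with $w_2>\phi_2$ can be tuned to $(y_1,y_2)=(\delta,w_2+\xi_2)$. A test with $w_2<\phi_2$ can be tuned to $(y_1,y_2)=(-\delta,w_2-\xi_2)$. In both cases $g=0$. ∎

**Proposition 5.2.** Let $n\ge2$ and $t\ge1$. Some test set certifies all of $B(\varepsilon)$ if and only if $t=1$ and $\xi_1\le\varepsilon_1$. In that case the vertices do so.

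*Proof.* Let $t=1$ and $\xi_1\le\varepsilon_1$. If the vertices $(\pm\varepsilon_1,v)$ are tunable, convexity gives $g(y_1,v)\le0$ for $|y_1|\le\varepsilon_1-\xi_1$. If this holds for every $v$, then $g\le0$ on $B(\varepsilon-\xi)$, and every outcome can be tuned into this box. The case $t=1$, $\xi_1>\varepsilon_1$ is covered by Proposition 5.1.

Now let $t\ge2$, and let $W$ be a test set. We may assume that $0\in W$. We construct a specification which depends only on $(y_1,y_2)$. Let $W_0$ consist of the tests with $(w_1,w_2)\ne(\varepsilon_1,\varepsilon_2)$. Choose $0<\delta<\min(\varepsilon_1,\varepsilon_2)$ such that each $w\in W_0$ has $w_i\le\varepsilon_i-2\delta$ for $i=1$ or $i=2$. Put
$$A_0=\{(w_1-\xi_1,\,w_2-\xi_2)\mid w\in W_0\},\qquad a=(\varepsilon_1+\xi_1,\,\varepsilon_2+\xi_2).$$
Every test can be tuned so that its first two coordinates form a point of $A_0\cup\{a\}$.

The point $a$ is strictly larger than all points of $A_0$ in both coordinates. A frame over $A_0\cup\{a\}$ therefore lies in $\{y\le a\}$. It cannot meet the line $y_1=a_1$, since its lowest point on that line would violate Definition 3.2. Likewise, it cannot meet the line $y_2=a_2$. It is thus a frame over $A_0$, and
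$$H(A_0\cup\{a\})=H(A_0)\cup\{a\}.$$

The function $\prod_{i=1,2}\theta(y_i-\varepsilon_i+\xi_i+2\delta)$ vanishes on $A_0$, and hence on $H(A_0)$. It is positive on the rectangle
$$Q=(\varepsilon_1-\delta,\,\varepsilon_2-\delta)+B(\xi_1,\xi_2),$$
and $a\notin Q$. Lemma 3.2 now gives a specification for which all tests are tunable and the outcome $(\varepsilon_1-\delta,\varepsilon_2-\delta,0,\dots,0)$ is not. ∎

## 6. Conclusion

Under one dimensional convexity, with $n\ge2$ and $t\ge1$, the exact reduction proposed in [1, Section 5] holds only when a single parameter is tuned and its range does not exceed its tolerance. For small tuning ranges, an approximate reduction remains possible with any number $t$ of tuned parameters. It requires exactly $2^{n-t}N_t$ tests, which for large $t$ is about $0.351\,t!$ times the number of vertices. It remains open how the least number of tests depends on the ranges between the regime of Corollary 4.1 and that of Proposition 5.1.

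## Appendix 1: Proof of Lemma 3.1

Let $C$ be a frame over $A$, and suppose that $m=\max_Cg>\max_Ag$ for a separately convex $g$. Let $c$ be the lexicographically largest point of $C$ with $g(c)=m$. It lies strictly between two points of $C\cup A$ on an axis line. By convexity, $g=m$ at both, so both are in $C$. One of them is lexicographically larger than $c$, a contradiction. Hence $C\subset H(A)$.

Conversely, suppose that $x\notin A$ belongs to no frame. Let $K$ be the smallest box containing $A\cup\{x\}$. Choose a finite product grid $\Gamma\supset A\cup\{x\}$ whose convex hull $D$ contains $K$ in its interior. We construct $f\ge0$ on $\Gamma$ which satisfies the convexity inequality for every three consecutive points of each grid line.

Begin with $f=0$. Suppose that some zero $y\notin A$ of $f$ does not lie strictly between two zeros on an axis line. Every convexity inequality with middle point $y$ is then strict. We may therefore raise $f(y)$ slightly, which also preserves the inequalities having $y$ as an endpoint.

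Repeat this step as long as possible. At the end, the zeros outside $A$, if there are any, form a frame. Hence $f(x)>0$, while $f=0$ on $A$.

Extend $f$ to $D$ by multi-affine interpolation on each cell. On an axis line, the extension is a convex combination of the piecewise linear interpolants along parallel grid lines, so it is convex.

Choose $L$ so large that $L\operatorname{dist}(\cdot,K)>f$ on the boundary of $D$. Let $g=\max\{f,L\operatorname{dist}(\cdot,K)\}$ on $D$, and let $g=L\operatorname{dist}(\cdot,K)$ outside $D$. Then $g$ is locally convex, and hence convex, on every axis line. Since $g=0$ on $A$ and $g(x)>0$, we have $x\notin H(A)$. ∎

## Appendix 2: Proof of Proposition 3.2

Let $A\subset\mathbb R^{n-1}$, $K$, $a^*$ and $\ell$ be as in Definition 3.3, with $|A|=M$. By Theorem 3.1(a), $M\ge18$.

Shrink $K$ slightly, preserving (ii), so that no endpoint of a side $K_k$ is the $k$-th coordinate of a point of $A$. The hull $H(A)$ lies in the smallest box containing $A$. Hence, in each coordinate direction and with either sign, the extreme point of $A$ lies strictly beyond $K$. In particular, $a^*$ is not extreme in any coordinate $k\ne\ell$.

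**Step 1. The boxes.** Read indices modulo $n$. Let $r_{ik}\in\{1,\dots,n\}$ be congruent to $i-k$, and set
$$B_i=\prod_{k=1}^n[-r_{ik},r_{ik}].$$
Then
$$r_{ii}=n,\qquad r_{i+1,k}=r_{ik}+1\le n\quad\text{for }k\ne i .\tag{A.2.1}$$

**Step 2. The copies.** For each $i$ and each $\sigma=\pm1$, we place a copy $A^{i\sigma}$ of $A$ in the $(n-1)$-dimensional space with coordinates $k\ne i$. First label the coordinates so that $\ell$ becomes $i-1$, and reflect this coordinate if $\sigma=-1$. Then apply to each coordinate an increasing homeomorphism, to be chosen below.

Let $e^{i\sigma}$ be the image of $a^*$. Let $p^{i\sigma}$ be the point $y$ of the copy at which $\sigma y_{i+1}$ is largest. These two points are distinct, because $i+1\ne i-1$.

We claim that the homeomorphisms can be chosen so that the following hold.

(a) The image of $K$ is $\prod_{k\ne i}[-r_{ik},r_{ik}]$.

(b) We have $e^{i\sigma}_{i-1}=\sigma(n+1)$ and $p^{i\sigma}_{i+1}=\sigma n$. With these two exceptions, $|y_k|<r_{ik}+1$ for all $y\in A^{i\sigma}$ and $k\ne i$.

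(c) We have $e^{i\sigma}_k=p^{i-1,\sigma}_k$ for $k\notin\{i-1,i\}$.

(d) If all the points $e^{i\sigma}$ are deleted, no two remaining points, from the same copy or from different copies, agree in a coordinate which both possess.

Fix $k$ and $\sigma$, and treat the copies in the order $i=k+1,k+2,\dots,k+n-1$. Choosing a homeomorphism amounts to assigning values, in the given order, to the $k$-th coordinates of the points and to the endpoints of the corresponding side of $K$. The endpoints receive the values $\pm r_{ik}$. Only the following further values are prescribed.

- If $i=k+1$, then $e^{i\sigma}_k=\sigma(n+1)$. This respects the order, since the point is extreme in this direction and lies beyond $K$.
- If $i\ne k+1$, then $e^{i\sigma}_k=p^{i-1,\sigma}_k$, which has already been chosen. Since $k\ne i$, condition (b) for the preceding copy gives $|p_k^{i-1,\sigma}|<r_{i-1,k}+1=r_{ik}$. This respects the order by Definition 3.3(ii).
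- If $i=k-1$, then also $p^{i\sigma}_k=\sigma n=\sigma(r_{ik}+1)$. This point is again extreme and lies beyond $K$.

All other values can be chosen in order, within nonempty open intervals contained in $(-r_{ik}-1,\,r_{ik}+1)\subset(-n,n)$. We choose them to avoid the finitely many values already used in coordinate $k$. This proves the claim.

**Step 3. The new set.** For $y\in A^{i\sigma}$, let $y[s]\in\mathbb R^n$ be obtained by inserting $s$ as the $i$-th coordinate. Give the points $y\ne e^{i\sigma}$ of each copy distinct heights $h(y)\ge n+1$, with $h(p^{i\sigma})=n+1$. Define
$$\tilde A=\bigcup_{i,\sigma}\big\{y[\sigma h(y)]\ \big|\ y\in A^{i\sigma},\ y\ne e^{i\sigma}\big\}.$$

In coordinate $k$, the points coming from the two copies with $i=k$ have distinct values outside $[-n,n]$. By (b) and (d), the other points have distinct values inside $[-n,n]$. Hence $\tilde A$ is generic and has $2n(M-1)$ points.

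Each deleted point is supplied by a neighboring copy. Indeed, (b) and (c) give
$$e^{i\sigma}[\sigma n]=p^{i-1,\sigma}[\sigma(n+1)]\in\tilde A .\tag{A.2.2}$$

**Step 4. The hull.** We show that $D=\bigcup_iB_i$ lies in $H(\tilde A)$. Suppose that $m=\max_Dg>\max_{\tilde A}g$ for some separately convex $g$. The value $m$ is attained at a vertex of some $B_i$, and therefore on a face $B_i\cap\{y_i=\sigma n\}$.

Let $y\in A^{i\sigma}$ with $y\ne e^{i\sigma}$. By (b) and (A.2.1), $y[0]\in B_{i+1}$, so $g(y[0])\le m$. Also, $g(y[\sigma h(y)])<m$. Since $0<n<h(y)$, convexity gives
$$g(y[\sigma n])<m .\tag{A.2.3}$$
By (A.2.2), this inequality holds for $y=e^{i\sigma}$ as well.

The restriction of $g$ to the hyperplane $y_i=\sigma n$ is separately convex. Within this hyperplane, (a) and Corollary 3.1 show that the face lies in the hull of the points $y[\sigma n]$, $y\in A^{i\sigma}$. So (A.2.3) gives $g<m$ on the face, a contradiction.

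**Step 5. The anchor.** Let $\tilde a$ be the point of $\tilde A$ with the largest first coordinate. It comes from the copy $A^{1,+1}$, and not from $p^{1,+1}$, which has the least height in that copy. By (b) and (A.2.1),
$$|\tilde a_k|<r_{1k}+1=r_{2k}\qquad\text{for all }k\ne1.$$
Thus Definition 3.3 holds for $\tilde A$ with the box $B_2$, the point $\tilde a$ and the index 1. ∎

## REFERENCES

[1] E. Polak and A. Sangiovanni-Vincentelli, "Theoretical and Computational Aspects of the Optimal Design Centering, Tolerancing and Tuning Problem," Memo. UCB/ERL M79/6, University of California, Berkeley, January 1979.

[2] J. W. Bandler, "Optimization of Design Tolerances Using Nonlinear Programming," J. Optimization Theory and Applications, vol. 14, 1974, pp. 99-114.

[3] J. W. Bandler, P. C. Liu and H. Tromp, "A Nonlinear Programming Approach to Optimal Design Centering, Tolerancing and Tuning," IEEE Trans. on Circuits and Systems, vol. CAS-23, 1976, pp. 155-165.

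[4] K. P. Halemane and I. E. Grossmann, "Optimal Process Design under Uncertainty," AIChE Journal, vol. 29, 1983, pp. 425-433.

[5] R. E. Swaney and I. E. Grossmann, "An Index for Operational Flexibility in Chemical Process Design. Part I: Formulation and Theory," AIChE Journal, vol. 31, 1985, pp. 621-630.

[6] L. Tartar, "Some Remarks on Separately Convex Functions," in Microstructure and Phase Transition, IMA Vol. Math. Appl. 54, Springer, 1993, pp. 191-204.

[7] R. J. Aumann and S. Hart, "Bi-convexity and Bi-martingales," Israel J. Math., vol. 54, 1986, pp. 159-180.

[8] J. Matoušek and P. Plecháč, "On Functional Separately Convex Hulls," Discrete Comput. Geom., vol. 19, 1998, pp. 105-130.

[9] J. Matoušek, "On Directional Convexity," Discrete Comput. Geom., vol. 25, 2001, pp. 389-403.

[10] B. Kirchheim, S. Müller and V. Šverák, "Studying Nonlinear PDE by Geometry in Matrix Space," in Geometric Analysis and Nonlinear Partial Differential Equations, Springer, 2003, pp. 347-395.

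[11] V. Franěk and J. Matoušek, "Computing D-Convex Hulls in the Plane," Computational Geometry, vol. 42, 2009, pp. 81-89.

[12] P. Angulo, D. Faraco and C. García-Gutiérrez, "Exact Computation of the 2+1 Convex Hull of a Finite Set," arXiv:1806.08447.
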